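\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{Asymptotically Optimal Distributed Coverage Control for Positive Densities on Compact Surfaces via Sheared Strip Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a distributed coverage law for $N$ point agents whose limit is asymptotically optimal among all equal-workload partitions. The workspace is a known compact connected smooth Riemannian surface, of any genus and with any number of holes. The density is positive and continuous. The agents know only a bound on the ratio of its extreme values, and they measure only their own workloads. Every subregion remains a topological disk containing its agent, and the closed loop converges exponentially to a unique, exactly balanced equilibrium. Suppose that the cost behaves like a power $\alpha\ge1$ of the geodesic distance at short range. For a Lipschitz density, the equilibrium cost is then within a factor $1+O(N^{-1/8})$ of the global optimum, with communication confined to adjacent teams of $O(N^{5/8})$ agents. For a continuous density, teams of size $O(\delta^{-5})$ give the factor $1+\delta$ for all large $N$. The law tilts the partition bars by feedback so that most subregions become nearly regular hexagons.
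\end{abstract}

\section{Introduction}
Coverage control deploys a group of agents over a region so that events can be served at a small average distance. In monitoring and service missions, the agents should also carry equal workloads and own connected territories. The resulting problem is non-convex, so convergence of a distributed law does not by itself say how good its limit is.

Lloyd-type laws converge to critical points of the coverage cost~\cite{CMKB}. Cort\'es~\cite{Cortes} and Pavone et al.~\cite{Pavone} impose workload constraints through weighted Voronoi diagrams, and the latter also aim at cells that resemble regular polygons. These descent methods give no approximation ratio. Sadeghi et al.~\cite{Sadeghi} obtain the ratio $5$, up to discretization and stopping errors, for subadditive costs and without workload balance. Savkin et al.~\cite{Savkin} steer sensors to a triangular grid of prescribed spacing, which solves a covering problem that involves no density.

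For non-convex regions, load balancing has been studied with moving partition bars~\cite{ZhaiFan,Zhai} and with generalized Voronoi graphs~\cite{Guo}. Our starting point is the work of Feng and Zhai~\cite{FZ}, who map a genus-zero surface onto a disk with circular holes and divide that disk into sectors. They bound the workload error up to a residual caused by detours around the holes \cite[Thm.~IV.1]{FZ}, and their algorithm approximates the best sectorial configuration \cite[Thm.~IV.3]{FZ}. However, the best sectorial configuration is worse than the global optimum by a factor that grows with the number $N$ of agents (Section~\ref{sec:comp}).

The static problem is better understood. Partitions with prescribed measures and diameters of optimal order are constructed in~\cite{GL,Voinov}, and such diameter bounds give the optimal cost up to a constant factor. The sharp constant comes from the hexagon theorem of Fejes T\'oth~\cite{Gruber99}, which Gruber~\cite{Gruber01} extended asymptotically to surfaces without workload constraints. For equal workloads in the plane and the cost $d^\alpha$, Quattrocchi~\cite{Q} determines the asymptotic optimum for $1\le\alpha<2$, and for all $\alpha\ge1$ when the density is uniform on a bi-Lipschitz disk. These constructions use full knowledge of the density. To our knowledge, no distributed law with workload balance has been shown to attain the sharp constant.

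This paper gives such a law. Balancing the workloads fixes the sizes of the subregions, and the difficulty is to control their shapes as well when the density is unknown. We group the subregions into thin ribbons that cross a strip. Tilting a ribbon makes it longer and narrower without changing its area. One tilt, set by feedback, therefore gives the ribbon the proportions that a fixed honeycomb pattern requires. For point agents, a smooth metric, and a positive continuous density with a known contrast bound, the contributions are as follows.
\begin{enumerate}
\item We construct a family of partitions into topological disks on every compact connected surface, with no condition on genus or orientability. Each agent stays in its own disk at all times.
\item We give a locally Lipschitz partition dynamics that measures only workloads. It converges exponentially to exact balance from every ordered initial state, with no residual (Theorem~\ref{thm:conv}).
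\item For costs that behave like $d^\alpha$ with $\alpha\ge1$, we bound the ratio between the limit cost and the optimum over \emph{all} equal-workload partitions (Theorem~\ref{thm:main}). With teams of fewer than $2n^5$ agents, the ratio is at most $1+C/n+o(1)$. For a Lipschitz density and $n=\lfloor N^{1/8}\rfloor$, it is $1+O(N^{-1/8})$.
\end{enumerate}
Some ingredients are classical. Serpentine orderings are common in load balancing, and nested one-dimensional splitting of a measure goes back to Knothe~\cite{Knothe} and Rosenblatt. Lengthening a direction that is too short is the idea behind Nash's construction~\cite{Nash}. The basic balancing rule is that of~\cite{ZhaiFan,FZ}.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:map} constructs the mapping. Section~\ref{sec:theory} contains the control law and the main results. Section~\ref{sec:comp} compares them with the sectorial partition, and Section~\ref{sec:concl} concludes.

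\section{Problem Formulation}\label{sec:prob}
This section describes the workspace and the optimum against which the law is measured.

\subsection{Description of the Coverage Region}
Let $(S,\eta)$ be a compact connected smooth Riemannian surface whose boundary is smooth and may be empty. Obstacles are holes of $S$. The distance $d(p,q)$ is the infimum of the lengths of paths in $S$ from $p$ to $q$. The area element is $dq$, and the total area is $|S|$. The agents are points with dynamics $\dot p_i=u_i$, $1\le i\le N$. Agent $i$ is responsible for a subregion $E_i$ and measures its workload $m_i=\int_{E_i}\rho\,dq$.

\begin{assumption}[Density]\label{ass:rho}
The density $\rho$ is continuous and positive, and $\max\rho\le\Lambda\min\rho$. The agents know $S$, $N$ and $\Lambda$.
\end{assumption}

We normalize $\int_S\rho\,dq=1$. The agents need not know the total workload, since scaling $\rho$ only scales the cost and the partition gain. Define
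\[
\omega(s)=s+\max\{|\log\rho(p)-\log\rho(q)|:d(p,q)\le s\}.
\]
Then $\omega(s)\to0$ as $s\to0$, and $\omega(s)=O(s)$ if $\rho$ is Lipschitz. Subdividing a shortest path shows that
\begin{equation}\label{eq:sub}
\omega(as)\le(1+a)\,\omega(s),\qquad a,s\ge0 .
\end{equation}

\subsection{Optimization Formulation}
The coverage cost and its optimal value under workload balance are
\begin{equation}\label{eq:J}
J(E,p)=\sum_{i=1}^N\int_{E_i}f(d(p_i,q))\,\rho(q)\,dq,\qquad
J_{\rm opt}=\inf\{J(E,p):m_1=\dots=m_N=1/N\}.
\end{equation}
The infimum runs over all $p\in S^N$ and all measurable partitions of $S$ up to null sets, whether connected or not.

\begin{assumption}[Performance Function]\label{ass:f}
The function $f$ is continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. For some $\alpha\ge1$, it satisfies $f(x)=x^\alpha(1+O(x))$ as $x\to0$.
\end{assumption}

Up to a constant factor, this includes $f(x)=x^2$ and every function admitted in \cite[Assumption~II.1]{FZ}. Let $\mu_\alpha$ be the integral of $\|x\|^\alpha$ over a regular hexagon of unit area centered at the origin, and set
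\[
h=N^{-1/2},\qquad J_{\rm hex}=\mu_\alpha h^\alpha\int_S\rho^{1-\alpha/2}\,dq .
\]
This is the expression found in the planar case in~\cite{Q}. For $\alpha=2$ it equals $5|S|/(18\sqrt3\,N)$.

The law has an integer design parameter $n$ with $2\le n\le N^{1/6}$. Its accuracy will be measured by
\begin{equation}\label{eq:eps}
\varepsilon=\frac1n+\omega(n^3h)+n\,\omega(nh).
\end{equation}
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $S$, $\Lambda$ and $f$. They may change from line to line.

\section{Construction of Sheared Strip Mapping}\label{sec:map}
This section unrolls $S$ into a strip, divides the strip in four stages, and specifies the shears that shape the subregions.

\subsection{Strip Mapping}
\begin{lemma}\label{lem:cut}
There are a continuous surjection $g:[0,1]^2\to S$ and a subdivision of the square into finitely many triangles such that $g$ is a smooth embedding on each triangle. Moreover, $g$ maps the open square homeomorphically onto an open subset of $S\setminus\partial S$ of full area.
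\end{lemma}
\begin{proof}
Every compact smooth manifold with boundary has a finite smooth triangulation \cite[Thm.~10.6]{Munkres}. Choose a spanning tree of its dual graph, and glue the triangles only along the edges crossed by the tree. By induction on the number of triangles, the resulting complex is a triangulated convex polygon. Its interior consists of the open triangles and the open glued edges, so it embeds in $S\setminus\partial S$. Compose the natural map to $S$ with a piecewise affine homeomorphism from the square to the polygon, and subdivide.
\end{proof}

We fix $g$ once and for all. This is the only step that involves the topology of $S$.

For an integer $R\ge4$, Appendix~\ref{app} gives a piecewise affine surjection $\sigma:[0,R^2]\times[0,1]\to[0,R]^2$ that folds a strip into $R$ rows. It embeds the open strip in the open square, and its differential takes values in a finite set of invertible matrices independent of $R$. It is an isometry on each piece $[jR+2,(j+1)R-2]\times[0,1]$. The rest of the strip is mapped within distance $2$ of the boundary of the square.

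On $Q_0=[0,N/n^2]\times[0,n^2]$, a rectangle of area $N$, define the strip mapping
\[
\Sigma=g\circ\tilde\sigma,\qquad \tilde\sigma(x,y)=R^{-1}\sigma\big(R^2n^2x/N,\;y/n^2\big).
\]
Put $b=Rn^2h$. By the chain rule, the rescaled pull-back metric $G=h^{-2}\Sigma^*\eta$ satisfies, on each smooth piece,
\begin{equation}\label{eq:G}
G=\diag(b,b^{-1})\,G_0\,\diag(b,b^{-1}),\qquad c_1^{-1}I\preceq G_0\preceq c_1I,
\end{equation}
where $c_1$ depends only on $g$. For $U\subset Q_0$, the workload of $\Sigma(U)$ is $N^{-1}\int_U\hat\rho$, where
\begin{equation}\label{eq:rhohat}
\hat\rho=(\rho\circ\Sigma)\sqrt{\det G}\in[c_2^{-1},c_2],\qquad c_2=c_1\Lambda\max\{|S|,|S|^{-1}\}.
\end{equation}
Neither $c_1$ nor $c_2$ depends on $R$. We now choose
\begin{equation}\label{eq:R}
R=\lceil b_0/(n^2h)\rceil,\qquad b_0=\max\{4,(\sqrt3\,c_1^2c_2)^{1/2}\}.
\end{equation}
Since $n^2h\le1$, we have $R\ge4$ and $b_0\le b\le b_0+1$. Hence $\Sigma$ multiplies the length of each curve in the open strip by a factor between $ch$ and $Ch$. The mapping $\Sigma$ is computed offline, without knowledge of $\rho$.

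\subsection{Domain Decomposition}
The agents are the leaves of a tree of depth four. A node $v$ of level $l$ has the reference rectangle $Q_l=[0,L_l]\times[0,W_l]$ and $K_v$ children of nominal spacing $w_l$:
\begin{center}
\begin{tabular}{clcccc}
\toprule
$l$ & node & $L_l$ & $W_l$ & $w_l$ & $K_v$\\
\midrule
0 & strip (root) & $N/n^2$ & $n^2$ & $n^3$ & $\lfloor N/n^5\rfloor$\\
1 & block & $n^3$ & $n^2$ & $n$ & $n^2$\\
2 & ribbon & $n^2$ & $n$ & $1$ & $n^2$\\
3 & chain & $n$ & $1$ & $1$ & $n$\\
4 & cell (agent) & $1$ & $1$ & & \\
\bottomrule
\end{tabular}
\end{center}
Fewer than $n^5$ agents are left over. They are added to the $n^4$ chains of the last block, at most $n$ to each, so that these chains have $n\le K_v\le2n$. Denote the $j$th child of $v$ by $vj$, and the number of agents belonging to $v$ by $N_v$. Then
\begin{equation}\label{eq:count}
w_lW_l\le N_{vj}\le2w_lW_l,\qquad w_lW_l=|Q_{l+1}| .
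\end{equation}
The agents of one block form a \emph{team}.

Each node $v$ of level $l\le3$ carries phases
\[
0=\psi_{v,0}<\psi_{v,1}<\dots<\psi_{v,K_v}=L_l .
\]
The vector $\psi$ of all interior phases is \emph{ordered} if these inequalities hold. The node also carries a bi-Lipschitz homeomorphism $H_v$ of $Q_l$. It is the identity at the root and is specified below at the other levels. Starting from the identity at the root, define charts $\Psi_v:Q_l\to Q_0$ by
\begin{equation}\label{eq:chart}
\Psi_{vj}=\Psi_v\circ H_v\circ A_{vj},\qquad
A_{vj}(x,y)=\begin{cases}(\psi_{v,j-1}+a_{vj}x,\;y),&l=0,\\ (\psi_{v,j-1}+a_{vj}y,\;x),&l=1,2,3,\end{cases}
\end{equation}
where $a_{vj}=(\psi_{v,j}-\psi_{v,j-1})/w_l$ is the \emph{stretch} of the child. Thus $A_{vj}$ maps $Q_{l+1}$ onto $[\psi_{v,j-1},\psi_{v,j}]\times[0,W_l]$. Finally, set
\[
\Phi_v=\Sigma\circ\Psi_v,\qquad E_v=\Phi_v(\operatorname{int}Q_l),\qquad m_v=\int_{E_v}\rho\,dq .
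\]
For every ordered $\psi$, the subregions $E_1,\dots,E_N$ of the leaves are disjoint open topological disks in $S\setminus\partial S$. They cover $S$ up to a null set. In particular, $m_v$ is the sum of the workloads of the agents belonging to $v$.

\subsection{Geometric Rectification}
For a Lipschitz function $\varphi\not\equiv0$ on $[0,W]$, define the shear of $[0,L]\times[0,W]$ with profile $\varphi$ by
\begin{equation}\label{eq:shear}
H(x,y)=(x+\chi(x)\varphi(y),\,y),\qquad
\chi(x)=\min\Big\{1,\frac{x}{2\|\varphi\|_\infty},\frac{L-x}{2\|\varphi\|_\infty}\Big\}.
\end{equation}
We have $\chi(0)=\chi(L)=0$ and $|\chi'\varphi|\le1/2$. So $H$ is a homeomorphism of the rectangle, and its bi-Lipschitz constant is bounded in terms of the Lipschitz constant of $\varphi$ alone. It preserves area where $\chi=1$.

Consider a block $v$ with stretch $a$. Let $\bar G$ be the mean of $G$ over the rectangle $\Psi_v(Q_1)$. The shape of the block is described by the matrix
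\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\diag(a,1)\,\bar G\,\diag(a,1)}{a\sqrt{\det\bar G}},\qquad\det\Gamma=1 .
\end{equation}
The team computes two slopes $\theta$ and $\kappa$ from it:
\begin{equation}\label{eq:tilt}
Y=\max\Big\{\frac2{\sqrt3},\,2\Gamma_{22}\Big\},\quad D=\sqrt{Y\Gamma_{11}-1},\quad
\theta=\frac{D-\Gamma_{12}}{\Gamma_{11}},\quad \kappa=\frac12-\frac DY .
\end{equation}
Since $D^2\ge2\Gamma_{11}\Gamma_{22}-1=1+2\Gamma_{12}^2$, these are well defined and $\theta>0$. Since $G$ is bounded, they are locally Lipschitz functions of the two root phases that delimit the block.

Let $\zeta$ be the continuous $1$-periodic function with
\[
\zeta(s)=s\ \text{ on }[-\tfrac16,\tfrac16],\qquad \zeta(s)=\tfrac14-\tfrac s2\ \text{ on }[\tfrac16,\tfrac56].
\]
The maps $H_v$ of the block, its ribbons and its chains are the shears~\eqref{eq:shear} with the respective profiles
\begin{equation}\label{eq:profiles}
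\varphi_1(y)=\theta\,(y-\tfrac{n^2}2),\qquad
\varphi_2(y)=\kappa\,(y-\tfrac n2)+\zeta(y),\qquad
\varphi_3(y)=-\tfrac13(y-\tfrac12).
\end{equation}
None of these vanishes identically. The next lemma explains the choice.

\begin{lemma}\label{lem:hex}
Suppose that $\Gamma_{22}\le1/\sqrt3$. Put $\mathbf t_1=(\theta,1)$, $\mathbf t_2=(1,0)+\kappa\mathbf t_1$, and
\[
P(x,y)=\big(x-\tfrac12+\zeta(s)\big)\mathbf t_1+\big(s-\tfrac12\big)\mathbf t_2,\qquad s=y-\tfrac13(x-\tfrac12).
\]
Then $P$ preserves area and $P(\frac12,\frac12)=0$. For the inner product $\Gamma$, the image $P([0,1]^2)$ is a regular hexagon of unit area centered at the origin.
\end{lemma}
\begin{proof}
Here $Y=2/\sqrt3$. From $\Gamma_{11}\theta+\Gamma_{12}=D$ and $\det\Gamma=1$ we get
\[
\|\mathbf t_1\|_\Gamma^2=(D^2+1)/\Gamma_{11}=Y,\qquad \langle\mathbf t_1,\mathbf t_2\rangle_\Gamma=D+\kappa Y=Y/2 .
\]
As $|\det(\mathbf t_1,\mathbf t_2)|=1$, the Gram determinant is $1$, so $\|\mathbf t_2\|^2_\Gamma=(1+Y^2/4)/Y=Y$. Thus the two vectors have equal lengths and make an angle of $60^\circ$. In this basis, the points $\pm(\frac13,\frac13)$, $\pm(\frac23,-\frac13)$ and $\pm(\frac13,-\frac23)$ are the vertices of a regular hexagon.

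The map $P$ is composed of shears, translations and a linear map of determinant $\pm1$, so it is an area-preserving homeomorphism of the plane. It maps the side $x=1$ to the broken line through $(\frac13,-\frac23)$, $(\frac23,-\frac13)$, $(\frac13,\frac13)$. It maps the side $x=0$ to the broken line through $(-\frac13,-\frac13)$, $(-\frac23,\frac13)$, $(-\frac13,\frac23)$. On the sides $y=0$ and $y=1$, the function $\zeta(s)$ is affine, so their images are segments. Hence the square is mapped onto the hexagon. Finally, $\zeta(\frac12)=0$ gives $P(\frac12,\frac12)=0$.
\end{proof}

\section{Theoretical Results}\label{sec:theory}
This section defines the closed loop and proves its safety, convergence and asymptotic optimality. Assumptions~\ref{ass:rho} and~\ref{ass:f} hold throughout.

\subsection{Partition Dynamics}
Each partition bar moves toward the side with the larger workload per agent. For a node $v$ of level $l\le3$ and a gain $k_\psi>0$, let
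\begin{equation}\label{eq:dyn}
\dot\psi_{v,j}=k_\psi Nw_l\Big(\frac{m_{v(j+1)}}{N_{v(j+1)}}-\frac{m_{vj}}{N_{vj}}\Big),\qquad1\le j<K_v .
\end{equation}
The map $\Psi_v\circ H_v$ depends only on the vector $\pi$ of phases of the proper ancestors of $v$. Let $F_v(\pi,x)$ be the workload of $\Phi_v(H_v([0,x]\times[0,W_l]))$. Then
\begin{equation}\label{eq:F}
m_{vj}=F_v(\pi,\psi_{v,j})-F_v(\pi,\psi_{v,j-1}).
\end{equation}
So~\eqref{eq:dyn} is a cascade, in which no level is influenced by the levels below it.

\begin{proposition}\label{prop:order}
The functions $F_v$ are locally Lipschitz. From every ordered initial value, \eqref{eq:dyn} has a unique solution, which exists and is ordered for all $t\ge0$.
\end{proposition}
\begin{proof}
The map $\Psi_v\circ H_v$ is locally Lipschitz jointly in $\pi$ and its argument. Since $\hat\rho$ is bounded, $F_v$ is Lipschitz in $x$, locally uniformly in $\pi$. A small change of $\pi$ moves the map by some $\delta=O(\|\pi-\pi'\|)$ in the uniform norm, with a local constant. Consider the two images of $[0,x]\times[0,W_l]$. A point farther than $\delta$ from the first boundary curve has the same winding number with respect to both boundary curves, so it lies in both images or in neither. The length of that curve is locally bounded. The symmetric difference therefore has area $O(\delta)$, which proves the first claim and local well-posedness.

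For global existence, use induction on the level. Suppose that $\pi(t)$ is defined and ordered for all $t\ge0$. On a bounded time interval, $F_v(\pi(t),\cdot)$ is then uniformly Lipschitz. The gap $\Delta_j=\psi_{v,j}-\psi_{v,j-1}$ satisfies
\[
\dot\Delta_j\ge-2k_\psi Nw_l\,m_{vj}/N_{vj}\ge-C'\Delta_j
\]
there, for some finite $C'$. Hence $\Delta_j(t)\ge\Delta_j(0)e^{-C't}$, and no gap closes in finite time.
\end{proof}

\subsection{Design of Distributed Controller}
A state $(\psi,p)$ is \emph{admissible} if $\psi$ is ordered and $p_i\in E_i$ for all $i$. Agent $i$ then has the cell coordinate $z_i=\Phi_i^{-1}(p_i)\in(0,1)^2$. With $z^\circ=(\frac12,\frac12)$ and a gain $k_p>0$, its control law is
\begin{equation}\label{eq:u}
\dot z_i=-k_p(z_i-z^\circ),\qquad u_i=\frac{d}{dt}\Phi_i(z_i),
\end{equation}
where the derivative includes the motion of the chart under~\eqref{eq:dyn}. In the coordinates $(\psi,z)$, the closed loop is autonomous and locally Lipschitz. The path $p_i(t)$ is locally Lipschitz, and $u_i$ is defined for almost every $t$.

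\begin{proposition}\label{prop:safe}
The following claims hold.
\begin{enumerate}
\item An admissible state remains admissible. Hence the agents never meet each other or $\partial S$.
\item For almost every initial deployment in $S^N$, the agents can be assigned to the leaves, and the phases chosen, so that the state is admissible.
\end{enumerate}
\end{proposition}
\begin{proof}
For Claim 1), $\psi$ stays ordered by Proposition~\ref{prop:order}, and $z_i$ moves along a segment in the open square.

For Claim 2), discard the deployments in which an agent lies outside $\Sigma(\operatorname{int}Q_0)$. Also discard those in which, for some node $v$ of level at most $3$ and some ordered rational $\pi$, two agents in $E_v$ have the same first coordinate in the chart $\Phi_v\circ H_v$. The coordinate curves have zero area, so the discarded deployments form a countable union of null sets. For any other deployment, sort the agents by their first coordinate at the root. Separate them into groups of the prescribed sizes by rational phases, and repeat within each child.
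\end{proof}

Algorithm~\ref{alg} summarizes the law. A team has fewer than $2n^5$ members, who share their data without delay. It exchanges only its total workload and a common end phase with each of its at most two neighbors along the strip.

\begin{algorithm}[h]
\caption{Sheared Strip Coverage Algorithm}\label{alg}
{\bf Initialize:} the mapping $\Sigma$, computed from $S,\Lambda,N,n$, and an admissible state. Each team then runs the following continuously.
\begin{algorithmic}[1]
\State Measure the workloads $m_i$, and sum them over chains, ribbons and the block.
\State Exchange the block workload with the adjacent teams.
\State Compute $\theta$ and $\kappa$ from the end phases of the block by \eqref{eq:Gamma} and \eqref{eq:tilt}.
\State Move the phases by \eqref{eq:dyn} and the agents by \eqref{eq:u}.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analyses}
We first identify the equilibrium and bound its distortion independently of $N$ and $n$.

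\begin{lemma}\label{lem:eq}
There is exactly one ordered $\psi^*$ with $m_i=1/N$ for all $i$. At $\psi^*$, the following claims hold.
\begin{enumerate}
\item In every block, $\Gamma_{22}\le1/\sqrt3$, and $\|\Gamma\|$, $\|\Gamma^{-1}\|$, $|\theta|$, $|\kappa|$ are at most $C$.
\item All stretches lie in $[c,C]$, all $\Psi_v$ and $H_v$ are $C$-bi-Lipschitz, and almost everywhere
\begin{equation}\label{eq:slope}
cW_l/N\le\partial_xF_v(\pi^*,x)\le CW_l/N .
\end{equation}
\item The subregion $E_i^*$ contains the geodesic ball of radius $ch$ about $p_i^*=\Phi_i(z^\circ)$ and lies in the ball of radius $Ch$.
\end{enumerate}
\end{lemma}
\begin{proof}
Balance means that $m_v=N_v/N$ at every node. Each $F_v(\pi,\cdot)$ is continuous and strictly increasing, so by~\eqref{eq:F} these equations determine ordered phases uniquely, level by level.

For Claim 1), a block of stretch $a$ has area $an^5$ in $Q_0$, and the integral of $\hat\rho$ over it lies in $[n^5,2n^5]$. Thus $c_2^{-1}\le a\le2c_2$ by~\eqref{eq:rhohat}. The form~\eqref{eq:G} is preserved by averaging, so $\bar G_{22}\le c_1/b^2$ and $\sqrt{\det\bar G}\ge1/c_1$. By~\eqref{eq:R},
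\[
\Gamma_{22}=\frac{\bar G_{22}}{a\sqrt{\det\bar G}}\le\frac{c_1^2c_2}{b^2}\le\frac1{\sqrt3}.
\]
The other bounds follow from \eqref{eq:Gamma}, \eqref{eq:tilt} and the bounds on $a$ and $b$.

For Claim 2), the profiles~\eqref{eq:profiles} have bounded Lipschitz constants by Claim 1), so all $H_v$ are $C$-bi-Lipschitz. Suppose that $\Psi_v$ is $C$-bi-Lipschitz, as it is at the root. Then~\eqref{eq:rhohat} gives~\eqref{eq:slope}. Together with~\eqref{eq:count} and~\eqref{eq:F}, this gives $c\le a_{vj}\le C$, so $\Psi_{vj}$ is bi-Lipschitz with a larger constant. There are only four steps.

For Claim 3), the map $\Phi_i$ multiplies lengths in the open unit square by factors between $ch$ and $Ch$. This gives the outer ball. A path from $p_i^*$ that leaves $E_i^*$ lifts, up to its first exit, to a path of length at least $1/2$. This gives the inner ball.
\end{proof}

\begin{theorem}\label{thm:conv}
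Let $\gamma=c\,k_\psi\min\{n^{10}/N^2,\,n^{-4}\}$ for a suitable $c>0$. From every admissible state, the solution of \eqref{eq:dyn} and \eqref{eq:u} satisfies
\[
\|\psi(t)-\psi^*\|+\max_i|m_i(t)-1/N|\le C_0e^{-\gamma t},\qquad
\max_id(p_i(t),p_i^*)\le C_0e^{-\min\{\gamma,k_p\}t}.
\]
The prefactor $C_0$ may depend on all the data, including $N$ and the initial state.
\end{theorem}
\begin{proof}
In this proof, primed constants may have the same dependence as $C_0$. We use induction on the level. Fix a node $v$ of level $l$, write $K=K_v$, and assume $\|\pi(t)-\pi^*\|\le C'e^{-\gamma t}$. This assumption is empty at the root. Put
\[
e_j=\psi_{v,j}-\psi_{v,j}^*,\qquad y_j=F_v(\pi^*,\psi_{v,j})-F_v(\pi^*,\psi^*_{v,j}).
\]
Then $y_0=y_K=0$. Let $\mathbf e,\mathbf y\in\mathbb R^{K-1}$ collect the interior entries, and define the symmetric matrix $\mathcal L$ by the quadratic form
\[
\mathbf y^T\mathcal L\mathbf y=\sum_{j=1}^{K}(y_j-y_{j-1})^2/N_{vj}.
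\]
The Dirichlet Laplacian of a path with $K$ edges has smallest eigenvalue at least $4/K^2$. By~\eqref{eq:count}, $\lambda_{\min}(\mathcal L)\ge2/(w_lW_lK^2)$.

At equilibrium all ratios $m_{vj}/N_{vj}$ are equal, so \eqref{eq:dyn} and \eqref{eq:F} give
\[
\dot{\mathbf e}=-k_\psi Nw_l\,\mathcal L\mathbf y+\boldsymbol\delta(t).
\]
Here $\boldsymbol\delta$ is the error made by replacing $\pi(t)$ with $\pi^*$. The trajectory $\pi(t)$ and its limit form a compact set of ordered vectors. Proposition~\ref{prop:order} therefore gives $\|\boldsymbol\delta(t)\|\le C'e^{-\gamma t}$.

Take $V=\mathbf e^T\mathcal L^{-1}\mathbf e$. By~\eqref{eq:slope},
\[
\mathbf e^T\mathbf y\ge\frac{cW_l}N\|\mathbf e\|^2\ge\frac{cW_l}N\lambda_{\min}(\mathcal L)\,V\ge\frac{2c}{Nw_lK^2}\,V .
\]
Since $K\le\max\{N/n^5,n^2\}$, we obtain
\[
\dot V=-2k_\psi Nw_l\,\mathbf e^T\mathbf y+2\mathbf e^T\mathcal L^{-1}\boldsymbol\delta
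\le-4\gamma V+C'e^{-\gamma t}\sqrt V\le-3\gamma V+C''e^{-2\gamma t}.
\]
Thus $V(t)\le C'''e^{-2\gamma t}$, which completes the induction. The other estimates follow because $m_i$ and $\Phi_i(z_i)$ are locally Lipschitz in $(\psi,z)$, and $z_i-z^\circ$ decays at rate $k_p$.
\end{proof}

\subsection{Global Optimality}
It remains to compare the equilibrium with all competitors in~\eqref{eq:J}. We first show that most of its cells are close to the hexagon of Lemma~\ref{lem:hex}.

\begin{lemma}\label{lem:upper}
The equilibrium satisfies $J(E^*,p^*)\le Ch^\alpha$ and $J(E^*,p^*)\le(1+C\varepsilon)J_{\rm hex}$.
\end{lemma}
\begin{proof}
By Claim 3) of Lemma~\ref{lem:eq}, every cell costs at most $Ch^\alpha/N$. This proves the first bound. As $J_{\rm hex}\ge ch^\alpha$, we may assume for the second bound that $\varepsilon$ is smaller than a suitable constant.

\emph{Step 1: Regular nodes.} Call a block $v$ regular if it is not the last block and $\tilde\sigma(\Psi_v(Q_1))$ is farther than $2/R$ from all edges of the triangles in Lemma~\ref{lem:cut}. For every block, this set has diameter at most $Cn^3h$. Also $2/R\le n^2h$, and the last block has workload at most $2n^5h^2\le2n^3h$. Hence the irregular blocks have total workload at most $Cn^3h$. By balance, they contain a fraction at most $C\varepsilon$ of the agents.

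Call the child $vj$ of a regular node of level $l\in\{1,2,3\}$ regular if the cutoff $\chi$ of $H_v$ equals $1$ on $[\psi^*_{v,j-1},\psi^*_{v,j}]$. The set $\{\chi<1\}$ lies in two end intervals of length $2\|\varphi_l\|_\infty\le CW_l$, and all gaps are at least $cw_l$. So at most $C(1+W_l/w_l)$ children are irregular. By the table in Section~\ref{sec:map}, this is a fraction at most $C/n$ at each level. Altogether there are at most $C\varepsilon N$ irregular cells, including those below irregular nodes. They cost at most $C\varepsilon h^\alpha$ in total.

\emph{Step 2: Phases of regular nodes.} On the rectangle of a regular block, $\tilde\sigma$ is affine with image in one triangle. For two points $z,z'$ of this rectangle, smoothness of $g$ and~\eqref{eq:sub} give
\begin{equation}\label{eq:osc}
\|G(z)-G(z')\|\le Ch\|z-z'\|,\qquad|\log\hat\rho(z)-\log\hat\rho(z')|\le C\omega(h\|z-z'\|).
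\end{equation}
For a regular node $v$ of level $l\ge1$, the chart $\Psi_v$ has constant Jacobian. Let $\hat\rho_v$ be $\hat\rho\circ\Psi_v$ times the absolute value of that Jacobian. Its mean over $Q_l$ is $N_v/|Q_l|=1$. By~\eqref{eq:osc} and Lemma~\ref{lem:eq},
\begin{equation}\label{eq:flat}
\hat\rho_v=1+O(\omega(L_lh))=1+O(\varepsilon).
\end{equation}
Since $H_v$ preserves area where $\chi=1$, each regular child of $v$ has stretch $1+O(\varepsilon)$.

In a regular chain $v$ we also need the positions of the phases. The profile $\varphi_3$ has mean zero, so $H_v([0,x]\times[0,1])$ has area exactly $x$. For $x=\psi^*_{v,j}$, the integral of $\hat\rho_v$ over this set is $j$. Therefore~\eqref{eq:flat} with $L_3=n$ yields
\begin{equation}\label{eq:lock}
\psi^*_{v,j}=j+O(n\,\omega(nh))=j+O(\varepsilon).
\end{equation}

\emph{Step 3: Shape of a regular cell.} Let the regular cell $i$ be the $j$th child of the chain $v$. Let $a_1,a_2,a_3,a_4$ be the stretches of its block, its ribbon, its chain and itself. We follow a point $z=(x,y)\in Q_4$ through~\eqref{eq:chart}, using that all three cutoffs equal $1$. Its chain coordinates are $(X,x)$, where, by~\eqref{eq:lock},
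\[
X=\psi^*_{v,j-1}+a_4y-\tfrac13(x-\tfrac12)=j-1+s+O(\varepsilon)
\]
and $s$ is as in Lemma~\ref{lem:hex}. Its ribbon coordinates are $(X',X)$, where
\[
X'=\text{const}+a_3x+\kappa X+\zeta(X).
\]
Its block coordinates are
\[
B(z)=(\text{const}+a_2X+\theta X',\;X')
=\text{const}+\big(a_3x+\zeta(X)\big)\mathbf t_1+X\big(\mathbf t_2+(a_2-1,0)\big).
\]
The function $\zeta$ is Lipschitz and $1$-periodic, so $\zeta(X)=\zeta(s)+O(\varepsilon)$. Moreover, $X$ varies by $O(1)$ over the cell, and $a_2,a_3=1+O(\varepsilon)$. Consequently,
\begin{equation}\label{eq:shape}
B(z)-B(z^\circ)=P(z)+O(\varepsilon).
\end{equation}

\emph{Step 4: Cost of a regular cell.} For the block, \eqref{eq:flat} reads $a_1\rho\sqrt{\det G}=1+O(\varepsilon)$. By \eqref{eq:Gamma} and \eqref{eq:osc}, the metric $\eta$ in block coordinates therefore lies between $(1\pm C\varepsilon)\,h^2\Gamma/\rho(p_i^*)$ throughout $Q_1$. The segment from $B(z^\circ)$ to $B(z)$ lies in $Q_1$, so~\eqref{eq:shape} gives
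\[
d(p_i^*,\Phi_i(z))\le h\,\rho(p_i^*)^{-1/2}\big(\|P(z)\|_\Gamma+C\varepsilon\big).
\]
Lemma~\ref{lem:hex} applies by Claim 1) of Lemma~\ref{lem:eq}, so $\int_{Q_4}\|P(z)\|_\Gamma^\alpha\,dz=\mu_\alpha$. Using \eqref{eq:flat} for the cell, Assumption~\ref{ass:f} and $h\le\varepsilon$, we obtain
\[
\int_{E_i^*}f(d(p_i^*,q))\rho\,dq\le(1+C\varepsilon)\frac{\mu_\alpha h^\alpha}{N}\rho(p_i^*)^{-\alpha/2}
\le(1+C\varepsilon)\mu_\alpha h^\alpha\int_{E_i^*}\rho^{1-\alpha/2}dq .
\]
Summing over the regular cells and adding the bound of Step 1 proves the lemma.
\end{proof}

The matching lower bound uses Fejes T\'oth's theorem on sums of moments, as stated in~\cite{Gruber99}. Let $\phi$ be nondecreasing, let $T$ be a convex polygon with at most six sides, and let $Z$ be a set of $k\ge1$ points in the Euclidean plane. Then
\begin{equation}\label{eq:FT}
\int_T\min_{z\in Z}\phi(\|x-z\|)\,dx\ge k\int_{\mathcal H}\phi(\|x\|)\,dx,
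\end{equation}
where $\mathcal H$ is a regular hexagon of area $|T|/k$ centered at the origin. We localize it by adding points near the boundary of each tile, a standard device in quantization~\cite{GrafL}.

\begin{lemma}\label{lem:lower}
The optimal value satisfies $J_{\rm opt}\ge ch^\alpha$ and $J_{\rm opt}\ge(1-C\varepsilon)J_{\rm hex}$.
\end{lemma}
\begin{proof}
A geodesic ball of radius $s$ has workload at most $Cs^2$. So any $N$ balls of radius $ch$ miss at least half of the workload, which gives the first bound. For the second, we may assume that $\varepsilon$ is small and consider only balanced pairs $(E,p)$ with $J(E,p)\le J_{\rm hex}$.

\emph{Step 1: Use of the balance constraint.} We have $f(x)\ge cx^\alpha$ up to the diameter of $S$. Since $\alpha\ge1$, Jensen's inequality gives $\sum_i\int_{E_i}d(p_i,q)\rho\,dq\le Ch$. Put $\lambda=\rho^{-\alpha/2}$ and $M=\int_S\lambda\rho\,dq$. By~\eqref{eq:sub}, $|\lambda(p)-\lambda(q)|\le C(1+d(p,q)/h)\,\omega(h)$. As every $m_i$ equals $1/N$,
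\begin{equation}\label{eq:dual}
\frac1N\sum_i\lambda(p_i)=\sum_i\int_{E_i}\lambda(p_i)\rho\,dq\le M+C\omega(h)\le M+C\varepsilon .
\end{equation}

\emph{Step 2: Localization.} Consider the closed squares $T$ of the grid of mesh $nh$ that lie in the interior of a triangle of Lemma~\ref{lem:cut}. There are at most $N/n^2$ of them, and they cover the unit square except for area $Cnh$. On each $T$, measure lengths and areas by the value of $g^*\eta$ at its center. This changes them by a factor $1+O(nh)$ and makes $T$ a Euclidean parallelogram.

Let $T'$ be the parallelogram of points of $T$ at distance at least $h$ from $\partial T$. Then $|T'|\ge(1-C/n)|T|$. Choose at most $Cn$ points of $\partial T'$ such that every point of $\partial T'$ is within distance $h$ of one of them. Let $Z_T$ consist of these points and the preimages of the agents in $g(\operatorname{int}T)$. Write $k_T$ for the cardinality of $Z_T$.

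Let $x\in T'$. A segment from $x$ to $\partial T$ crosses $\partial T'$ at distance at least $h$ from its end. Hence $\operatorname{dist}(x,Z_T)\le\operatorname{dist}(x,\partial T)$. A path from $g(x)$ to an agent either stays in $g(\operatorname{int}T)$ or reaches $g(\partial T)$. In both cases its length is at least $(1-C\varepsilon)\operatorname{dist}(x,Z_T)$.

Let $\rho_T$ and $\lambda_T$ be the values of $\rho\circ g$ and $\lambda\circ g$ at the center of $T$. Apply~\eqref{eq:FT} to $T'$ with $\phi(s)=f((1-C\varepsilon)s)$. The hexagon has diameter at most $Cnh\le C\varepsilon$, so Assumption~\ref{ass:f} gives
\begin{equation}\label{eq:tiles}
J(E,p)\ge(1-C\varepsilon)\,\mu_\alpha\sum_T\rho_T|T'|^{1+\alpha/2}k_T^{-\alpha/2}.
\end{equation}

\emph{Step 3: Summation.} By convexity, $u^{-\alpha/2}\ge1+\frac\alpha2-\frac\alpha2u$ for $u>0$. With $u=k_T/(N\rho_T|T'|)$, the sum in~\eqref{eq:tiles} is at least
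\[
h^\alpha\Big[\Big(1+\frac\alpha2\Big)\sum_T\lambda_T\rho_T|T'|-\frac\alpha2\sum_T\frac{\lambda_Tk_T}N\Big].
\]
The first sum is at least $M-C\varepsilon$. In the second sum, the agents contribute at most $M+C\varepsilon$ by~\eqref{eq:dual}. The added points number at most $CN/n$ and contribute at most $C/n$. The bracket is therefore at least $M-C\varepsilon$. Since $M\ge c$ and $J_{\rm hex}=\mu_\alpha h^\alpha M$, the lemma follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $S$ be a compact connected smooth Riemannian surface of any genus, orientable or not, with or without boundary. Let Assumptions~\ref{ass:rho} and~\ref{ass:f} hold, and let $2\le n\le N^{1/6}$. From every admissible state, Algorithm~\ref{alg} keeps each agent in its own subregion, which is an open topological disk. It converges exponentially to the exactly balanced configuration $(E^*,p^*)$, and
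\begin{equation}\label{eq:main}
1\le\frac{J(E^*,p^*)}{J_{\rm opt}}\le1+C\Big(\frac1n+\omega\big(n^3N^{-1/2}\big)+n\,\omega\big(nN^{-1/2}\big)\Big),
\end{equation}
where $C$ depends only on $S$, $\Lambda$ and $f$. In particular:
\begin{enumerate}
\item If $\rho$ is Lipschitz, $N\ge256$ and $n=\lfloor N^{1/8}\rfloor$, the ratio is at most $1+C_\rho N^{-1/8}$. Here $C_\rho$ also depends on the Lipschitz constant of $\rho$.
\item For every $\delta\in(0,1)$, there is a choice of $n$, independent of $N$, with teams of size $O(\delta^{-5})$, such that the ratio is at most $1+\delta$ for all sufficiently large $N$. The threshold for $N$ also depends on $\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
The dynamical claims are Proposition~\ref{prop:safe} and Theorem~\ref{thm:conv}. The equilibrium is feasible in~\eqref{eq:J}, so the ratio is at least $1$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the ratio is always at most a constant, and it is at most $(1+C\varepsilon)/(1-C\varepsilon)$ when $C\varepsilon\le1/2$. Together these bounds give~\eqref{eq:main}.

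In case 1), $\varepsilon\le C_\rho(n^{-1}+n^3N^{-1/2})$, and both terms are of order $N^{-1/8}$. In case 2), fix $n=\max\{2,\lceil2C/\delta\rceil\}$. The two terms of~\eqref{eq:main} that contain $\omega$ then vanish as $N\to\infty$.
\end{proof}

\begin{remark}
The law does not use $f$, so the same equilibrium satisfies~\eqref{eq:main} for every admissible performance function. The point $p_i^*$ need not be the exact centroid of $E_i^*$. However, \eqref{eq:main} bounds the gain from any further change of the positions or of the balanced partition. If the density is replaced at some instant by another one satisfying Assumption~\ref{ass:rho}, the state remains admissible. The same law then converges to the new equilibrium without a reset.
\end{remark}

\section{Comparison with the Sectorial Partition}\label{sec:comp}
The comparison in this section is analytical. We first show that optimality within the sectorial class does not give a bounded approximation ratio.

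\begin{proposition}\label{prop:sector}
Let Assumptions~\ref{ass:rho} and~\ref{ass:f} hold. Let $\tau$ be a diffeomorphism of $S$ onto the closed unit disk with circular holes, whose image contains the collar $1-\delta\le\|x\|\le1$ for a fixed $\delta\in(0,\frac12]$. Suppose that each $\tau(E_i)$ meets this collar in an angular sector. Then, for all agent positions and all $N\ge64$,
\[
J(E,p)\ge c'N^{\alpha/2}J_{\rm opt},
\]
where $c'>0$ does not depend on $N$.
\end{proposition}
\begin{proof}
The constants in this proof may depend on $\tau$. Almost every radial segment of the collar belongs to a single $\tau(E_i)$. On at least half of this segment, the radius differs from $\|\tau(p_i)\|$ by at least $\delta/4$. Since $\tau$ is Lipschitz, the corresponding points of $S$ are at distance at least $c\delta$ from $p_i$. The transported density is bounded below, so integration in polar coordinates gives $J(E,p)\ge c\,\delta f(c\delta)$. On the other hand, Lemma~\ref{lem:upper} with $n=2$ gives $J_{\rm opt}\le CN^{-\alpha/2}$.
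\end{proof}

The proposition covers the partitions of~\cite{FZ} whenever their buffer circles stay outside a fixed collar. The table compares the two laws for a positive Lipschitz density, $f(x)=x^2$ and $n=\lfloor N^{1/8}\rfloor$. The gains are comparable: in both laws, a relative imbalance of order one moves a bar by order $k_\psi$ nominal spacings per unit time.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Sectorial law~\cite{FZ} & Algorithm~\ref{alg}\\
\midrule
Surface & orientable, genus zero & any compact connected surface\\
Limit workload error & bounded in terms of the buffer size & zero\\
Stated partition rate & order $k_\psi N^{-2}$ & order $k_\psi N^{-3/4}$\\
$J/J_{\rm opt}$ & at least $c'N$ & $1+O(N^{-1/8})$\\
Data for one bar & two adjacent agents & at most two teams of size $O(N^{5/8})$\\
\bottomrule
\end{tabular}
\end{center}

The two models also differ in ways that Theorem~\ref{thm:main} does not cover. The model of~\cite{FZ} allows agents of positive radius, under a clearance assumption, as well as agent-dependent performance functions and densities with zeros. It enforces obstacle avoidance through a metric that is singular at the obstacles. Here the metric is smooth up to the boundary, and avoidance follows from the invariance of the subregions.

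\section{Conclusion}\label{sec:concl}
For point agents and a positive density with a known contrast bound, workload measurements suffice for asymptotically optimal balanced coverage of any known compact connected smooth surface. The closed loop has a single equilibrium, which attracts every admissible state. For Lipschitz densities and the costs of Assumption~\ref{ass:f}, its approximation ratio is $1+O(N^{-1/8})$. This guarantee concerns large $N$. The constants have not been optimized, and the exponent $1/8$ is not claimed to be sharp. The best exponent and the smallest team size for a given accuracy remain to be determined.

\appendices
\section{The Folding Map}\label{app}
Fix a piecewise affine homeomorphism $U_0$ of $[0,2]\times[0,1]$ that fixes the side $x=0$ pointwise and satisfies $U_0(2,y)=(2-y,1)$. To obtain one, map the bottom side onto the union of the bottom and right sides, map the top side onto $[0,1]\times\{1\}$, and extend by coning from the center.

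Define a homeomorphism $U$ of $[0,R]\times[0,1]$ as follows. It is the identity for $2\le x\le R-2$ and the translate of $U_0$ for $x\ge R-2$. For $x\le2$, it is the conjugate of that translate by the half-turn $(x,y)\mapsto(R-x,1-y)$. Then $U(0,y)=(1-y,0)$ and $U(R,y)=(R-y,1)$. With the reflection $\iota(x,y)=(R-x,y)$, set
\[
\sigma(jR+x,y)=\begin{cases}U(x,y)+(0,j),&j\text{ even},\\ \iota(U(x,1-y))+(0,j),&j\text{ odd},\end{cases}
\qquad0\le x\le R,\quad0\le j<R .
\]
At the junction of pieces $j$ and $j+1$, both formulas give $(R-y,j+1)$ if $j$ is even and $(1-y,j+1)$ if $j$ is odd. So $\sigma$ is continuous and onto. It maps the open strip bijectively onto the union of the open rows and the open junction segments. By invariance of domain, it is an embedding there. Its differentials are those of $U_0$ and the identity, composed with coordinate reflections. The remaining properties used in Section~\ref{sec:map} hold because $U$ is the identity for $2\le x\le R-2$.

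\begin{thebibliography}{99}
\bibitem{CMKB} J. Cort\'es, S. Mart\'inez, T. Karatas, and F. Bullo, ``Coverage control for mobile sensing networks,'' \emph{IEEE Trans. Robot. Autom.}, vol. 20, no. 2, 2004.
\bibitem{Cortes} J. Cort\'es, ``Coverage optimization and spatial load balancing by robotic sensor networks,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 3, 2010.
\bibitem{Pavone} M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, ``Equitable partitioning policies for mobile robotic networks,'' arXiv:0903.5267, 2009.
\bibitem{Sadeghi} A. Sadeghi, A. B. Asghar, and S. L. Smith, ``Approximation algorithms for distributed multi-robot coverage in non-convex environments,'' arXiv:2005.02471, 2020.
\bibitem{Savkin} A. V. Savkin, F. Javed, and A. S. Matveev, ``Optimal distributed blanket coverage self-deployment of mobile wireless sensor networks,'' \emph{IEEE Commun. Lett.}, vol. 16, 2012.
\bibitem{ZhaiFan} C. Zhai and P. Fan, ``Distributed coverage control of multi-agent systems with load balancing in non-convex environments,'' arXiv:2209.01532, 2022.
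\bibitem{Zhai} C. Zhai, ``Distributed circumferential coverage control in non-convex annulus environments,'' arXiv:2602.06472, 2026.
\bibitem{Guo} Z. Guo, R. Zheng, M. Liu, and S. Zhang, ``A generalized Voronoi graph based coverage control approach for non-convex environment,'' arXiv:2603.09596, 2026.
\bibitem{FZ} X. Feng and C. Zhai, ``Distributed coverage control on poriferous surface via poly-annulus conformal mapping,'' arXiv:2601.13688, 2026.
\bibitem{GL} G. Gigante and P. Leopardi, ``Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces,'' arXiv:1510.05236, 2015.
\bibitem{Voinov} G. Voinov, ``Optimal-diameter partitions into regions of prescribed measure,'' arXiv:2609.23867, 2026.
\bibitem{Gruber99} P. M. Gruber, ``A short analytic proof of Fejes T\'oth's theorem on sums of moments,'' \emph{Aequationes Math.}, vol. 58, 1999.
\bibitem{Gruber01} P. M. Gruber, ``Optimal configurations of finite sets in Riemannian 2-manifolds,'' \emph{Geom. Dedicata}, vol. 84, 2001.
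\bibitem{Q} F. Quattrocchi, ``Asymptotics for optimal empirical quantization of measures,'' arXiv:2408.12924, 2024.
\bibitem{Knothe} H. Knothe, ``Contributions to the theory of convex bodies,'' \emph{Michigan Math. J.}, vol. 4, 1957.
\bibitem{Nash} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol. 60, 1954.
\bibitem{Munkres} J. R. Munkres, \emph{Elementary Differential Topology}, rev. ed. Princeton Univ. Press, 1966.
\bibitem{GrafL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\end{thebibliography}
\end{document}
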